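# How many resonances can dynamic synapses give a neuron? Depression, facilitation and resonance capacity in mean-field theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mejias and Torres found that a neuron with identical dynamic synapses can detect a weak signal best at two different background rates, because its synaptic noise crosses the optimal level twice. We ask how many resonances can appear when the synapses differ, using the same mean-field noise and the same crossing criterion. Any $2K$ rates are the resonances of an essentially unique population of $K$ classes of depressing synapses. For resonances of a prescribed contrast, we determine the largest number that fit in a window of rates, up to an additive error independent of the window. Geometric ladders of time constants attain it up to that error. Facilitation multiplies the number per decade by $3/2$ in the limit of high contrast and by $2$ in the limit of low contrast. If resting release probabilities are at least $U_0$, the low-contrast factor is $\pi/(\pi/2+\arcsin\sqrt{U_0})$. The count for depression also holds for two more detailed expressions of the noise.

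## 1 Introduction

In stochastic resonance (SR), a nonlinear system follows a weak signal best at an intermediate noise level. For a neuron embedded in a network, the noise is set by the firing rate $f$ of its afferents, and it arrives through synapses with short-term depression (STD) and facilitation (STF) [2]. Depression can make the current fluctuations a non-monotonic function of $f$ [3].

Mejias and Torres [1] showed that, when an adaptive threshold compensates the mean input, this produces two resonance peaks. The noise passes through its optimal value once on the way up and once on the way down. Their phase diagram for identical synapses has regions with zero, one and two peaks. The mechanism was later used to interpret blink-reflex data [4] and to obtain double inverse SR [5].

Multiple peaks were already known in more abstract systems [6], and it is suggested in [4] that the synaptic mechanism might extend to more than two. Actual synapses are very diverse, and [1] proposes using this diversity to give different neurons different resonances. To our knowledge, it has not been determined what the same diversity can achieve on a *single* neuron. Which sets of rates can be its resonances, and how densely can distinguishable resonances be packed?

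Here we answer both questions for the mean-field noise and the crossing criterion of [1]. The positions of the resonances turn out to be completely free, whereas their density at a given contrast has a sharp limit, which we call the resonance capacity. Facilitation gives no additional peak when the synapses are identical. In a heterogeneous population, however, it doubles the capacity at low contrast, provided release probabilities may be arbitrarily small. All proofs are given in the appendix.

## 2 The model

The neuron receives independent Poisson trains of rate $f$ through finitely many classes of synapses. A class has a resting release probability $U\in(0,1]$, a recovery time $\tau_r\ge0$ and a facilitation time $\tau_f\ge 0$. In the mean-field description of [1], the fraction of neurotransmitter released per spike is

$$
g(f)=u_\infty x_\infty=\Big[1+\frac{c}{1+\tau_f f}+\tau_r f\Big]^{-1},\qquad c=\frac{1-U}{U}. \tag{1}
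$$

The variances of the classes add, so the noise level $\sigma$ satisfies

$$
\sigma^2(f)=\sum_j w_j\,f\,g_j(f)^2 . \tag{2}
$$

In the notation of [1], a class of $N_j$ synapses of strength $A_j$ has $w_j=\frac12R_{in}^2\tau_{in}N_jA_j^2$. We allow any positive weights and any time constants. We write $D$ for the family of purely depressing populations ($\tau_f=0$), $F$ for the family of all populations, and $F(U_0)$ for those with $U\ge U_0$ in every class.

Following [1], a **resonance** is a crossing of the optimal noise level $\sigma_*$ by $\sigma(f)$. This criterion is exact whenever the input-output correlation has the form $C_0=G(\sigma)$, with $G$ maximal at $\sigma_*$. The mean-field expression for $C_0$ in [1] depends only on $\sigma$ if the distances from the mean input to threshold and to reset do not depend on $f$. This holds, for instance, for balanced input as in [5]. In [1], adaptation fixes the first distance once the threshold exceeds its minimum, and the criterion neglects the variation of the second.

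To decide when resonances are distinguishable, we fix a band $\sigma_-<\sigma_*<\sigma_+$ and call $r=\sigma_+/\sigma_-$ its **contrast**. A rate is *low* if $\sigma(f)<\sigma_-$ and *high* if $\sigma(f)>\sigma_+$. A population has $n$ resonances of contrast $r$ in a window if the window contains $n+1$ increasing rates that are alternately low and high, starting with either.

Let $n_X(L,r)$ be the largest such $n$ over the family $X$, for a window $[f_0,f_0e^L]$. By rescaling weights and time constants, it does not depend on $f_0$ or $\sigma_-$. The **resonance capacity** is

$$
\rho_X(r)=\lim_{L\to\infty}\frac{n_X(L,r)}{L}.
$$

The limit exists because $n_X+1$ is nondecreasing and subadditive in $L$.

## 3 Results

A single class crosses any level at most twice, with or without STF. Indeed, with $s=\sqrt f$, the quantity $1/\sigma$ is proportional to $s^{-1}+c/(s+\tau_fs^3)+\tau_rs$, which is strictly convex. Further resonances therefore require heterogeneity. With it, depression alone can place them anywhere.

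**Result 1.** *Given any rates $0<f_1<\dots<f_{2K}$, there is a population of $K$ depressing classes with $\tau_r>0$ whose noise (2) crosses $\sigma_*$ at these rates and equals $\sigma_*$ nowhere else. The $K$ pairs $(U\tau_r,\;w/\tau_r^2)$ are unique up to order. Fewer depressing classes do not suffice.*

These pairs are the only parameter combinations that enter (2), so the resonances determine the whole noise curve. For example, resonances at 1, 4, 25 and 100 Hz correspond to $U\tau_r\approx656$ ms and $15$ ms. In this example, however, $\sigma$ stays within about 5% of $\sigma_*$ between 1 and 100 Hz, and the four peaks would look like a plateau. The real constraint is on contrast.

To describe it, we introduce the two profiles

$$
k_D(f)=\frac{f}{(1+f)^2},\qquad k_F(f)=\frac{f^3}{(1+f^2)^2}.
$$

The first is the rescaled variance of one depressing class. The second is that of a class with $\tau_f=\tau_r$ in the limit $U\to0$. For a profile $k$, we form the geometric ladder

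$$
W_h(f)=\sum_{j\in\mathbb Z}k(fe^{-jh}),
$$

and let $h_k(r)$ be the largest $h$ such that

$$
\max W_h=r^2\min W_h. \tag{3}
$$

We write $h_D$ and $h_F$ for the two profiles above. No population does appreciably better than these ladders.

**Result 2.** *For the noise (2), $X\in\{D,F\}$, $L>0$ and $r>1$,*

$$
\frac{2L}{h_X(r)}-1\;\le\; n_X(L,r)\;\le\;\frac{2L+4d}{h_X(r)}+4,
\qquad d=\max\Big(0,\log\frac1{r-1}\Big). \tag{4}
$$

*Hence $\rho_X(r)=2/h_X(r)$, with the following asymptotics:*

| | $r\to1$ | $r\to\infty$ |
|---|---|---|
| $\rho_D(r)$ | $\dfrac1{\pi^2}\log\dfrac1{r-1}$ | $\dfrac1{2\log r}$ |
| $\rho_F(r)$ | $\dfrac2{\pi^2}\log\dfrac1{r-1}$ | $\dfrac3{4\log r}$ |

*Moreover, if $K$ depressing classes with $\tau_r>0$ give $2K$ resonances of contrast $r$, then consecutive values of $U\tau_r$ differ by a factor greater than $e^{h_D(r)}$.*

For $r\ge2$, the two bounds in (4) differ by five, however wide the window. At $r=2$, numerical evaluation of (3) gives $h_D\approx6.78$ and $h_F\approx4.01$. Each further pair of resonances then costs a factor of about 880 in rate with STD alone, and about 55 when STF is available.

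The profile $k_F$ requires very small release probabilities. It is therefore natural to ask how much of the gain survives when they are bounded below.

**Result 3.** *For the noise (2) and each fixed $U_0\in(0,1]$,*

$$
\rho_{F(U_0)}(r)\sim\frac{1}{\pi\phi_0}\log\frac1{r-1}\quad(r\to1),
\qquad \phi_0=\frac\pi2+\arcsin\sqrt{U_0}. \tag{5}
$$

The gain over pure depression is $\pi/\phi_0$. It equals $4/3$ for $U_0=0.5$ and about $1.66$ for $U_0=0.1$, the value used for facilitating synapses in [1].

The angle $\phi_0$ has a simple meaning. As a function of a complex rate, a depressing synapse is singular only on the negative axis. When STF and STD have similar time constants, they create a conjugate pair of poles, at an angle as small as $\phi_0$ from the positive axis. The closer the poles come to the physical rates, the faster the noise curve can oscillate.

This law can also be expressed through the dips of the correlation itself.

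**Corollary.** *Suppose $C_0=G(\sigma)$, where $G$ is positive and $C^2$, strictly increasing up to $\sigma_*$ and strictly decreasing afterwards, with $G''(\sigma_*)<0$. Let $\mathcal N(L,\varepsilon)$ be the largest number of rates in the window at which $C_0=G(\sigma_*)$, consecutive ones being separated by a dip below $(1-\varepsilon)G(\sigma_*)$. The lower and upper limits of $\mathcal N/L$ as $L\to\infty$ are both asymptotic to*

$$
\frac{\log(1/\varepsilon)}{2\pi\phi}\qquad(\varepsilon\to0),
$$

*where $\phi=\pi,\ \pi/2,\ \phi_0$ for the families $D,\ F,\ F(U_0)$, respectively.*

Finally, we test the dependence on the synaptic description. Equation (2) ignores fluctuations in the amount released. One can restore them by replacing $g^2$ with the exact stationary moment $\langle(ux)^2\rangle$ of the Poisson-driven model

$$
\dot x=\frac{1-x}{\tau_r},\quad \dot u=\frac{U-u}{\tau_f},\qquad
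(x,u)\mapsto\big((1-u)x,\;u+U(1-u)\big)\ \text{ at spikes}, \tag{6}
$$

where $u\equiv U$ if $\tau_f=0$ and $x\equiv1$ if $\tau_r=0$. Correlations between different releases are still omitted, as in (2).

Alternatively, one can use the variance for stochastic vesicle release quoted in the appendix of [1]. For a depressing class with $M\ge1$ contacts, it is proportional to

$$
\frac{f}{1+\alpha f}\Big[1+\Delta_J^2+\frac{U\,[M(1+\Delta_M^2)-1]}{1+\beta f}\Big],
\qquad \alpha=U\tau_r,\quad\beta=\Big(1-\frac U2\Big)\alpha, \tag{7}
$$

where $\Delta_J$ and $\Delta_M$ measure the variability of contact strength and number.

**Result 4.** *With the exact moment of (6), $n_D(L,r)$ is unchanged and $n_F(L,r)$ does not decrease. With (7) and unrestricted $M\ge1$, $n_D(L,r)$ is again unchanged.*

## 4 Conclusions

Within the description of [1], the two resonances of a homogeneous population are the first case of a general rule. Each depressing class contributes two freely placed resonances, but distinguishable ones cannot be packed more densely than in a geometric ladder. The large spacing of this ladder suggests that additional peaks will be shallow when depression acts alone. They are more likely to be seen with synapses of low release probability and comparable facilitation and recovery times.

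Several of our tools are classical. Result 1 is a Gaussian quadrature statement in the sense of Markov and Krein [7], and we obtain it by Stieltjes' electrostatic argument [8]. Comparison with an equally spaced configuration by counting sign changes is standard in approximation theory [9]. The inversion of a convolution in A.5 follows Hirschman and Widder [10]. Related methods have been used to count sign changes and modes of statistical mixtures [11,12]. The law for depression at low contrast has the same form as the resolution limit of Laplace inversion [13]. What is added here is the count (4) at every contrast, the reduction of all facilitating synapses to the single profile $k_F$, and the law (5).

Some questions remain open. We have not proved the upper bound with facilitation for the exact moment of (6). Nor have we counted the peaks of $C_0$ when the distance to reset varies with $f$, or in a full spiking model.

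## Appendix: Analytical derivation of the resonance capacity

We treat together all profiles

$$
k(f)=f^a(1+f^b)^{-m},\qquad b,m>0,\quad 0<a<bm. \tag{8}
$$

The profiles $k_D$ and $k_F$ have $(a,b,m)=(1,1,2)$ and $(3,2,2)$. A *$k$-sum* is a finite sum $\sum_j v_jk(f/y_j)$ with $v_j>0$ and distinct *nodes* $y_j>0$. We regard it as a variance, so that with $p=\sigma_-^2$, low means below $p$ and high means above $r^2p$.

Resonances of contrast $r$ are defined by finitely many strict inequalities. They therefore persist under sufficiently good approximation at finitely many rates, and "approximation" below always has this meaning. In particular, ladders can be truncated and positive integrals can be replaced by Riemann sums.

### A.1 Rule of signs

**Lemma 1.** *If $y_1<\dots<y_J$ and the $\gamma_j$ are real and nonzero, then $\sum_j\gamma_jk(f/y_j)$ has at most as many distinct positive zeros as the sequence $(\gamma_j)$ has sign changes.*

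*Proof.* Put $z=f^b$ and $Y_j=y_j^b$. After absorbing positive factors, the sum becomes $\sum_j\gamma_j(z+Y_j)^{-m}$. We use induction on the number of sign changes, for all $m>0$ at once. With no sign change there is no zero.

Otherwise, choose $Y$ between two consecutive $Y_j$ at which the sign changes. Multiply by $(z+Y)^m$ and differentiate to obtain

$$
m(z+Y)^{m-1}\sum_j\gamma_j(Y_j-Y)(z+Y_j)^{-m-1}.
$$

The new coefficients have one sign change fewer, and Rolle's theorem completes the induction. ∎

It follows that $\det[k(f_i/y_j)]\ne0$ for distinct rates and distinct nodes. Thus the functions $y\mapsto k(f_i/y)$ form a Chebyshev system.

We use the following theorem [7, Ch. II, §§2–3]: for a Chebyshev system of $2K$ continuous functions on a compact interval, every finite positive measure has the same $2K$ integrals as some positive measure with at most $K$ atoms. In our setting it gives:

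**(Q)** The values of a $k$-sum at $2K$ given rates are also those of a $k$-sum with at most $K$ nodes.

### A.2 Proof of Result 1

On $[0,\infty)^K$, consider

$$
\Phi(y)=\frac{\prod_jy_j\,\prod_{j<l}(y_j-y_l)^2}{\prod_{j}\prod_{i}(y_j+f_i)} .
$$

Since $|y_j-y_l|\le(1+y_j)(1+y_l)$, we have $\Phi\le C\prod_jy_j(1+y_j)^{-2}$. Hence $\Phi$ attains its maximum, at distinct positive $y_j$. There,

$$
\frac1{y_j}+\sum_{l\ne j}\frac2{y_j-y_l}-\sum_i\frac1{y_j+f_i}=0. \tag{9}
$$

Define

$$
H(z)=\frac{\prod_i(z-f_i)}{z\prod_l(z+y_l)^2}.
$$

At $z=-y_j$, the function $(z+y_j)^2H(z)$ has a negative value $-v_j$, and its logarithmic derivative vanishes by (9). Since $zH(z)\to1$ at infinity, partial fractions give $H(z)=1/z-\sum_jv_j(z+y_j)^{-2}$. Therefore

$$
\sum_j\frac{v_jf}{(f+y_j)^2}=1-\frac{\prod_i(f-f_i)}{\prod_j(f+y_j)^2}.
$$

Classes with $U\tau_r=1/y_j$ and $w/\tau_r^2=\sigma_*^2v_j$ thus have exactly the required crossings.

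The difference of two solutions has $2K$ zeros, at most $2K$ nodes, and so at most $2K-1$ sign changes. By Lemma 1, all its coefficients vanish, which proves uniqueness. Finally, with $J$ depressing classes, $\sigma^2=\sigma_*^2$ reduces to a nontrivial polynomial equation of degree at most $2J$. Hence $J\ge K$. ∎

### A.3 Optimality of the ladder

For a profile (8), the beta integral and Stirling's formula give

$$
\hat k(\omega)=\int_{\mathbb R} k(e^t)e^{-i\omega t}dt
=\frac{\Gamma\big(\frac{a-i\omega}b\big)\,\Gamma\big(m-\frac{a-i\omega}b\big)}{b\,\Gamma(m)},
\qquad |\hat k(\omega)|\sim C|\omega|^{m-1}e^{-\pi|\omega|/b}.
$$

The Fourier coefficients of the periodic function $W_h(e^t)$ are $\hat k(2\pi l/h)/h$, and none vanishes. The continuous function $\kappa(h)=\max W_h/\min W_h$ therefore always exceeds $1$.

As $h\to0$, the first harmonic dominates the oscillation, and $\log(\kappa-1)\sim-2\pi^2/(bh)$. As $h\to\infty$, we have $W_h(e^t)\asymp e^{-(bm-a)t}+e^{-a(h-t)}$ on $[0,h]$, and so $\log\kappa\sim ha(bm-a)/(bm)$.

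Consequently $h_k(r)$ exists, and $\kappa(h)>r^2$ for all $h>h_k(r)$. Also $h_k(r)$ tends to $0$ as $r\to1$ and to $\infty$ as $r\to\infty$, with

$$
\frac2{h_k(r)}\sim\frac b{\pi^2}\log\frac1{r-1}\quad(r\to1),\qquad
\frac2{h_k(r)}\sim\frac{a(bm-a)}{bm\,\log r}\quad(r\to\infty). \tag{10}
$$

**Lemma 2.** *Suppose a $k$-sum $S$ has $K$ high rates separated by $K-1$ low rates. Then it has at least $K$ nodes. If it has exactly $K$, consecutive nodes differ by a factor greater than $e^{h_k(r)}$.*

*Proof.* Since $S$ vanishes at $0$ and $\infty$, we can add a low rate at each end. Let $h=h_k(r)$. For any $s>0$, the ladder $W(f)=p\,W_h(f/s)/\min W_h$ takes its values in $[p,r^2p]$. Hence $S-W$ alternates strictly in sign at $2K+1$ rates, and it still does after a sufficiently long truncation of $W$.

By Lemma 1, the coefficients of this difference have at least $2K$ sign changes. They therefore contain at least $K$ separate runs of positive terms. Positive coefficients occur only at nodes of $S$, which proves the first claim.

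If $S$ has exactly $K$ nodes, a node of the ladder must lie strictly between any two consecutive ones. Taking $s$ equal to the smaller of the two proves the second claim. ∎

**Lemma 3.** *Let $n_k(L,r)$ be the largest number of resonances of contrast $r$ of a $k$-sum in $[f_0,f_0e^L]$. With $h=h_k(r)$ and $d_k=b^{-1}\max\big(0,-\log(r^{2/m}-1)\big)$,*

$$
\frac{2L}h-1\le n_k(L,r)\le\frac{2L+4d_k}h+4 .
$$

*Proof of the lower bound.* For $h'>h$, scale $W_{h'}$ so that its minimum is low and its maximum is high. Select one minimum and one maximum per period. In the variable $\log f$, these alternate with two gaps whose sum is $h'$.

Dilate the ladder so that the window begins with the shorter gap. It then contains at least $\lfloor2L/h'\rfloor+1$ alternating rates. Truncation gives $n_k>2L/h'-1$, and we let $h'\downarrow h$.

*Proof of the upper bound.* Suppose there are $n\ge1$ resonances, and put $K=\lfloor(n+1)/2\rfloor$. Keep the first $2K$ alternating rates. By (Q) and Lemma 2, we may assume that the sum has exactly $K$ nodes. We show that at most one of them is far from the window.

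Suppose $j\ge1$ nodes lie below $f_0e^{-d_k}$. For such a node $y$ and for $f\ge f_0$, we have $(1+(y/f)^b)^m\le r^2$, and so

$$
k(f/y)\le(f/y)^{a-bm}\le r^2k(f/y).
$$

Replace these $j$ terms by the corresponding powers, which add up to a single term $Cf^{a-bm}$. The new function is above $r^2p$ at the high rates and below $r^2p$ at the low rates. If the first rate is low, we can also add a smaller rate at which the function exceeds $r^2p$, because $a-bm<0$.

Now $Cf^{a-bm}$ is the limit of $Cy^{a-bm}k(f/y)$ as $y\to0$. We thus obtain a $k$-sum with $K-j+1$ nodes that satisfies the same strict inequalities. Apply Lemma 2 with a sufficiently narrow band around $r^2p$. It gives $K-j+1\ge K$, and $K-j+1\ge K+1$ if the first rate is low.

So at most one node lies below $f_0e^{-d_k}$, and none does if the first rate is low. The same argument with the power $f^a$ applies to the last rate and the nodes above $f_0e^{L+d_k}$.

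Exactly one end of our $2K$ rates is low. Hence at least $K-1$ nodes lie in an interval of logarithmic length $L+2d_k$. Lemma 2 gives $(K-2)h\le L+2d_k$, and $n\le2K$ finishes the proof. ∎

### A.4 Proof of Result 2

A depressing class with $\tau_r>0$ contributes a multiple of $k_D(f/y)$ with $y=1/(U\tau_r)$, and $\tau_r=0$ is a limiting case. Thus $n_D=n_{k_D}$, and the last assertion of Result 2 follows from Lemma 2. By Lemma 3 and (10), it only remains to prove $n_F=n_{k_F}$.

For one inequality, take $\tau_f=\tau_r=\sqrt c/y$ and let $U\to0$. Then $1/(\sqrt c\,g)\to y/f+f/y$, so

$$
\frac cy\,f\,g(f)^2\to k_F(f/y). \tag{11}
$$

Every $k_F$-sum is therefore approximated by populations, and $n_F\ge n_{k_F}$.

For the converse, we show that every class is a positive mixture of dilates of $k_F$. By continuity we may assume $\tau_r,\tau_f>0$. Put $Z=1/g$. Since $\operatorname{Re}Z\ge1$ in the closed right half-plane, $g^2$ has no poles there, and it is $O(z^{-2})$ at infinity. Cauchy's formula on the imaginary axis gives the Kramers–Kronig relation

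$$
g(f)^2=\int_0^\infty\frac{s^2}{f^2+s^2}\,\psi(s)\,ds,\qquad
\psi(s)=-\frac{2}{\pi s}\operatorname{Im}\big[g(is)^2\big].
$$

From (1),

$$
\psi(s)=\frac4\pi\,\frac{\operatorname{Re}Z(is)}{|Z(is)|^4}\Big(\tau_r-\frac{c\,\tau_f}{1+\tau_f^2s^2}\Big).
$$

This function is integrable. Set $\Psi(y)=\int_y^\infty\psi(s)\,ds$. Letting $f\to0$ above shows that $\Psi(0)=g(0)^2=U^2$.

The last factor of $\psi$ is nondecreasing in $s$ and eventually positive. So $\Psi$ starts at $U^2>0$, possibly increases, and then decreases to $0$. Hence $\Psi>0$ everywhere. Integration by parts yields

$$
f\,g(f)^2=2\int_0^\infty k_F(f/y)\,\Psi(y)\,dy .
$$

Every population is therefore approximated by $k_F$-sums, and $n_F\le n_{k_F}$. ∎

### A.5 Proof of Result 3

*Upper bound.* Fix $0<\phi<\phi'<\phi_0$. We find one profile (8), with $b=\pi/\phi$, whose positive mixtures include every class with $U\ge U_0$ and $\tau_r,\tau_f>0$. The remaining classes are limits of these.

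Write

$$
g(z)=\frac{U(1+\tau_fz)}{(1-z/z_1)(1-z/z_2)},
$$

where $z_1,z_2$ are the roots of $\tau_f\tau_rz^2+(\tau_f+\tau_r)z+1/U$. Real roots are negative. Non-real roots satisfy

$$
\cos\arg z_i=-\sqrt U\,\frac{\tau_f+\tau_r}{2\sqrt{\tau_f\tau_r}}\le-\sqrt{U_0}.
$$

In both cases $|\arg z_i|\ge\phi_0$.

Let $\eta=\sin\frac{\phi_0-\phi'}2$. For $|\arg z|\le\phi'$ we have $|1-z/z_i|\ge\eta\,(1+|z/z_i|)$, and hence $|g(z)|\le\eta^{-2}g(|z|)$.

Put $P(t)=e^tg(e^t)^2$. On the real axis $|(\log P)'|\le3$, because $|fZ'(f)|\le Z(f)$. Cauchy's estimate on a disc of radius $\phi'$ then gives

$$
|P^{(2n)}(t)|\le B\,(2n)!\,(\phi')^{-2n}P(t),\qquad B=e^{3\phi'}\eta^{-4}. \tag{12}
$$

The constant $B$ does not depend on the class.

Take the profile (8) with $b=\pi/\phi$, $a=bm/2$ and $m\ge1$. The product formula for the gamma function gives

$$
\frac{\hat k(0)}{\hat k(\omega)}=\prod_{j\ge0}\Big(1+\frac{\phi^2\omega^2}{\pi^2(j+m/2)^2}\Big)=\sum_{n\ge0}e_n(m)\,\omega^{2n}.
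$$

For $m=1$ the product is $\cosh\phi\omega$, so $0\le e_n(m)\le\phi^{2n}/(2n)!$. For each $n\ge1$, we also have $e_n(m)\le e_1(m)^n\to0$ as $m\to\infty$. By dominated convergence, we can fix $m$ such that

$$
B\sum_{n\ge1}e_n(m)\,(2n)!\,(\phi')^{-2n}\le\tfrac12 .
$$

The function $P$ is integrable. By (12), the series $\nu=\sum_{n\ge0}(-1)^ne_n(m)P^{(2n)}$ converges locally uniformly and in $L^1$, and $\nu\ge P/2>0$. Its Fourier transform is $\hat P\,\hat k(0)/\hat k$. Therefore

$$
P(t)=\frac1{\hat k(0)}\int_{\mathbb R} k(e^{t-s})\,\nu(s)\,ds .
$$

Lemma 3 now gives $\rho_{F(U_0)}(r)\le2/h_k(r)$. We apply (10) and let $\phi\uparrow\phi_0$.

*Lower bound.* For $U_0=1$ the noise curves are those of $D$, and Result 2 applies. Otherwise take $U=U_0$ and $\tau_f=\tau_r=1$, so that

$$
P(t)=\frac{e^t(1+e^t)^2}{\big((1+e^t)^2+c\big)^2}.
$$

This function is $2\pi i$-periodic and decays exponentially as $|\operatorname{Re}t|\to\infty$. In the strip $-2\pi<\operatorname{Im}t<0$ it has exactly two poles, both double, at heights $-\phi_0$ and $-(2\pi-\phi_0)$.

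Shifting the Fourier integral down by $2\pi$ expresses $(1-e^{-2\pi\omega})\hat P(\omega)$ through the two residues. Since $\phi_0<\pi$, the first dominates, and $|\hat P(\omega)|\sim C\omega e^{-\phi_0\omega}$ as $\omega\to+\infty$, with $C>0$.

Form a ladder of dilates of this class with spacing $h$. The modulus of its first Fourier coefficient is at most $\max W_h-\min W_h$, and its mean is at least $\min W_h$. Hence

$$
\frac{\max W_h}{\min W_h}-1\ge\frac{|\hat P(2\pi/h)|}{\hat P(0)} .
$$

Fix $\phi''>\phi_0$ and choose $h=2\pi\phi''/\log\frac1{r-1}$. For $r$ near $1$, the right side exceeds $(r-1)^{\phi_0/\phi''}$, and therefore exceeds $r^2-1$. Scaling and truncating as in Lemma 3 gives $\rho_{F(U_0)}(r)\ge2/h$. We let $\phi''\downarrow\phi_0$. ∎

### A.6 Proof of the Corollary

For small $\varepsilon$, define $\sigma_\pm$ by $G(\sigma_\pm)=(1-\varepsilon)G(\sigma_*)$. Then $|\sigma_\pm-\sigma_*|\asymp\sqrt\varepsilon$. Every passage through this band contains a peak, and successive passages are separated by a dip.

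Conversely, each of the $\mathcal N-1$ dips has $\sigma<\sigma_-$ or $\sigma>\sigma_+$. A dip of the first kind gives two passages through $[\sigma_-,\sqrt{\sigma_-\sigma_*}]$. A dip of the second kind gives two through $[\sqrt{\sigma_*\sigma_+},\sigma_+]$. Thus

$$
n_X\Big(L,\frac{\sigma_+}{\sigma_-}\Big)\le\mathcal N\le1+\frac12n_X\Big(L,\sqrt{\frac{\sigma_*}{\sigma_-}}\Big)+\frac12n_X\Big(L,\sqrt{\frac{\sigma_+}{\sigma_*}}\Big).
$$

All three contrasts satisfy $\log\frac1{r-1}\sim\frac12\log\frac1\varepsilon$, and Results 2 and 3 give the claim. ∎

### A.7 Proof of Result 4

For a depressing class, the stationary moment equations of (6) give $\langle x\rangle=1/(1+\alpha f)$ and $\langle x^2\rangle=\langle x\rangle/(1+\beta f)$, with $\alpha,\beta$ as in (7). For $\tau_r>0$ we have

$$
\frac f{(1+\alpha f)(1+\beta f)}=\frac1{\alpha-\beta}\int_\beta^\alpha\frac{f\,ds}{(1+sf)^2},\qquad
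\frac f{1+\alpha f}=\frac1\alpha\int_0^\alpha\frac{f\,ds}{(1+sf)^2}.
$$

Both modified variances are therefore positive mixtures of dilates of $k_D$, and $\tau_r=0$ is again a limiting case.

Conversely, letting $U\to0$ at fixed $\alpha$ recovers $k_D(\alpha f)$ after normalization. In (7) we first let $M\to\infty$. Hence $n_D$ is unchanged in both cases.

For facilitation, it suffices to show that $\langle(ux)^2\rangle/g^2\to1$ along the limit (11), for each fixed $f$. Measure time in units of $\tau_f=\tau_r$, so that the spike rate is $\lambda\asymp U^{-1/2}$. Then

$$
u_\infty=\frac{U(1+\lambda)}{1+U\lambda}\asymp U^{1/2},\qquad x_\infty=\frac1{1+\lambda u_\infty}\asymp1 .
$$

Let $\|\cdot\|$ be the stationary $L^2$ norm. Stationarity of $(u-u_\infty)^2$ and of $(x-x_\infty)^2$ under (6) gives

$$
2(1+U\lambda)\,\|u-u_\infty\|^2=\lambda U^2\|1-u\|^2,
$$

$$
2(1+\lambda u_\infty)\,\|x-x_\infty\|^2=-2\lambda\big\langle(x-x_\infty)(u-u_\infty)\,x\big\rangle+\lambda\|ux\|^2 .
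$$

Since $0\le u,x\le1$, the first identity gives $\|u-u_\infty\|=O(U^{3/4})$. The second then gives $\|x-x_\infty\|^2=O(U^{1/4})$. It follows that

$$
\|ux-g\|\le\|u-u_\infty\|+u_\infty\|x-x_\infty\|=o(U^{1/2}),
$$

whereas $g\asymp U^{1/2}$. This proves the claim. ∎
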